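# A Short Proof of the Factor-Two Guarantee for Active Learning of Causal Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of orienting a causal tree by adaptively chosen interventions. The main theorem of Greenewald et al. (2019) states that intervening repeatedly on a central node takes, in expectation, at most twice as many interventions as an optimal algorithm. We prove this theorem by exchanging two sums and bounding a geometric series. The proof holds for every positive prior and every tie-breaking rule. It needs no coupling, no restriction of the optimal algorithm to subtrees, and no recurrence for the optimal cost. Two extensions follow from the same count. For $K$ interventions per cycle, the factor $18/7$ of Greenewald et al. improves to $2$. When the root must itself be intervened on, we recover the sharp bound of Berendsohn et al. (2023).

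## 1 Introduction

Observational data determines a causal graph only up to Markov equivalence, and the remaining edge directions must be learned from interventions. Because interventions are costly, an experimenter would like a simple rule for choosing them that is provably close to the best possible. When the graph is a tree without v-structures, all edges point away from one root, and the task is to find that root.

Greenewald et al. (2019) proposed the *central node algorithm*, which always intervenes on a node that splits the remaining candidates into branches of posterior probability at most $1/2$. Their Theorem 1 concerns noiseless interventions and a uniform prior on $n$ nodes. It states that the algorithm uses at most $\lceil\log_2 n\rceil$ interventions, and in expectation at most twice the optimal number.

In this paper we prove that theorem by a direct count. Each candidate set of the central node algorithm contributes its probability to the expected cost. We charge this amount to the first node of the set on which a competing algorithm intervenes. The sets charged to a node $v$ are nested, so their probabilities fall by at least half from one to the next. The largest is at most the probability that the competitor intervenes on $v$. The factor of two is therefore $1+\frac12+\frac14+\cdots$. Appendix A gives the complete proof, and the other appendices concern only the extensions.

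### 1.1 Related Work

**Experimental Design** Shanmugam et al. (2015) orient a tree with $O(\log n)$ adaptive interventions, and Ghassami et al. (2017) use central nodes in a design with a fixed budget. Greenewald et al. (2019) prove their theorem by running the central node algorithm beside a randomly slowed copy of an optimal algorithm. They maintain an inclusion between the two candidate sets and bound the expected progress of the slowed clock.

**Search on Trees** The closest work, and the simplest earlier proof we know, is that of Berendsohn et al. (2023). In their model the search ends by querying the target, but their argument adapts to the present setting. It has three steps:

1. A search tree is projected onto each connected subgraph (their Theorem 2.1).
2. A case analysis on the first query gives a recursive lower bound on the optimum (their Lemma 3.1).
3. Induction on the tree compares this bound with the cost of the central node algorithm.

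Cicalese et al. (2009) argue similarly for edge queries. Our proof replaces the first step with a weaker observation and the other two with one geometric sum. Angelidakis et al. (2017) obtain a factor of two for the same recursion in unweighted hub labeling, by constructing a feasible solution to a dual linear program.

**Charging Arguments** Our two preliminary observations are known. Writing the cost as a sum over candidate sets is standard (Dasgupta, 2016; Szyfelbein, 2026, Lemma 2.1). That all targets in a subtree share their first query in it is Lemma 2.1 of Berendsohn et al. (2023), stated there in terms of lowest common ancestors. We reprove both. Charikar & Chatziafratis (2017) charge a recursive decomposition to the optimum one size scale at a time, and Szyfelbein (2026) uses that method to obtain a factor of $4+\epsilon$ for tree search with non-uniform query costs. Our contribution is the node-by-node charge that gives the sharp constant directly from the two observations. We have not found it in earlier work.

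## 2 Problem Statement

Let $G_0$ be an undirected tree with node set $V$, where $|V|=n$. The unknown root $R$ is drawn from a prior $p$ with $p(v)>0$ for all $v$, and we write $p(H)=\sum_{v\in H}p(v)$. A *subtree* is a nonempty connected set of nodes.

We use the noiseless setting of Greenewald et al. (2019, Section 3.1). An intervention on $v$ returns $v$ if $R=v$, and otherwise returns the neighbor of $v$ on the path to $R$. An *algorithm* chooses interventions adaptively and must output the root, whichever node it is. It may intervene anywhere in $G_0$, and it need not intervene on the root itself.

We write $T_A$ for the number of interventions made by an algorithm $A$, and $T_{opt}$ for that of an algorithm minimizing $\mathbb E T_A$. We take algorithms and tie-breaking rules to be deterministic. The bounds extend to randomized ones by conditioning on their random choices.

## 3 Central node algorithm and its guarantees

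**Definition 1.** *A node $c$ of a subtree $H$ is central if every component of $H\setminus\{c\}$ has mass at most $p(H)/2$.*

Every subtree has a central node (Jordan, 1869; see also Appendix B). Algorithm 1 restates Algorithm 2 of Greenewald et al. (2019) in our notation.

---

**Algorithm 1** Central Node Algorithm

**input** Tree $G_0$, prior $p$.

1. $H\leftarrow V$.
2. **while** $|H|\ge 2$ **do**
3. &emsp;Intervene on a central node $c$ of $H$, and let $u$ be the answer.
4. &emsp;If $u=c$, set $H\leftarrow\{c\}$. Otherwise replace $H$ by the component of $H\setminus\{c\}$ containing $u$.
5. **end while**

**output** The single node of $H$.

---

The path from $c$ to $R$ lies in $H$, so line 4 always keeps the root.

### 3.1 Noiseless setting: One intervention at a time

The following theorem is proved in Appendix A. For uniform $p$, it gives Theorem 1 of Greenewald et al. (2019).

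**Theorem 1.** *Let $T_{CN}$ be the number of interventions made by Algorithm 1, with ties broken by any rule. Then*
$$\mathbb E T_{CN}\le 2\,\mathbb E T_{opt}.$$
*If $p$ is uniform, then also $T_{CN}\le\lfloor\log_2 n\rfloor$ for every root.*

**Remark 1** (Approximate central nodes). *If the fraction $1/2$ in Definition 1 is relaxed to $\alpha\in[1/2,1)$, the geometric series in the proof has ratio $\alpha$, and the approximation factor becomes $1/(1-\alpha)$. This matches the factor in Theorem 1.7(i) of Berendsohn et al. (2023).*

### 3.2 Scheduling $K$ interventions per cycle

Suppose now that an algorithm chooses up to $K$ nodes in each cycle and then receives all the answers.

**Definition 2** ($K$-central set). *A set $C$ of at most $K$ nodes of a subtree $H$ is $K$-central if every component of $H\setminus C$ has mass at most $p(H)/(K+1)$.*

The $K$-central node algorithm intervenes on such a set in line 3. It then replaces $H$ by $\{R\}$ if $R\in C$, and by the component of $H\setminus C$ containing $R$ otherwise. For the uniform prior, Greenewald et al. (2019, Theorem 2) bound its approximation factor by $18/7$. We prove the following improvement in Appendix B.

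**Theorem 2.** *Let $K\ge1$. Let $T^K_{CN}$ be the number of cycles used by the $K$-central node algorithm, and $T^K_{opt}$ the number used by an optimal algorithm with up to $K$ interventions per cycle. Then*
$$\mathbb E T^K_{CN}\le 2\,\mathbb E T^K_{opt}.$$
*If $p$ is uniform, then also $T^K_{CN}\le\lceil\log_{K+1}n\rceil$ for every root.*

### 3.3 Central node algorithm when the root must be confirmed

In the search tree literature, an algorithm may stop only after intervening on the root. Under this convention, Algorithm 1 ends by intervening on its output if it has not already done so. Appendix C shows that our count also gives the additive term known for this model.

**Theorem 3** (Berendsohn et al., 2023, Theorem 1.1). *If every algorithm is required to intervene on the root, then $\mathbb E T_{CN}\le 2\,\mathbb E T_{opt}-1$.*

## 4 Conclusion

The factor-two guarantee follows from two facts. The candidate sets containing a given node halve in mass, and no algorithm can distinguish the nodes of a subtree without intervening in it. The same facts give a factor of two for every number of interventions per cycle. We have not treated the variants of Greenewald et al. (2019) with restricted nodes or noisy observations, and it would be interesting to find a similar count for them.

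---

# Supplementary material

## A Proof of Theorem 1: One intervention at a time

Call a subtree $H$ with $|H|\ge2$ a *cell* if it occurs in Algorithm 1 for some root. Each iteration partitions the current cell and keeps the part containing the root. Hence the cells containing a node $v$ are exactly those visited when $R=v$, one for each intervention. By Definition 1,

$$\text{the cells containing } v \text{ are nested, each with at most half the mass of the one before.}\tag{1}$$

Let $A$ be any algorithm, and let $S_v$ be the set of roots for which $A$ intervenes on $v$. We claim that

$$\text{every cell } H \text{ has a node } v \text{ with } v\in H\subseteq S_v.\tag{2}$$

Indeed, since $H$ is connected, an intervention outside $H$ gives the same answer for all roots in $H$. The runs of $A$ on these roots therefore agree until $A$ intervenes in $H$. It must do so, because $|H|\ge2$ and the runs have different outputs. The first node of $H$ on which it intervenes is the required $v$.

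Now

$$
\mathbb E T_{CN}
=\sum_{\text{cells } H}p(H)
\;\overset{(2)}{\le}\;\sum_{v\in V}\ \sum_{\substack{\text{cells } H\\ v\in H\subseteq S_v}}p(H)
\;\overset{(1)}{\le}\;\sum_{v\in V}p(S_v)\Big(1+\frac12+\frac14+\cdots\Big)
\;\le\;2\,\mathbb E T_A .
$$

The first step holds because $p(H)$ is the probability that Algorithm 1 visits $H$. The last holds because $p(S_v)$ is the probability that $A$ intervenes on $v$. Taking $A$ to be optimal proves the first assertion.

For uniform $p$, the last cell of a run with $T\ge1$ interventions has at least $2$ nodes and, by (1), at most $n/2^{T-1}$. Hence $T\le\log_2 n$. $\square$

## B Proof of Theorem 2: $K$ interventions per cycle

**Existence of $K$-central sets** We recall the standard construction. Hang $H$ from any node and put $\theta=p(H)/(K+1)$. While the remaining tree has mass greater than $\theta$, choose a deepest node whose remaining descendants, itself included, have mass greater than $\theta$. Add that node to $C$ and delete those descendants. Each step deletes mass greater than $\theta$, so $|C|\le K$. Every component of $H\setminus C$ is either the final remainder or the subtree of a child of a chosen node at the time it was chosen. In both cases its mass is at most $\theta$.

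**Expected number of cycles** Define cells as in Appendix A. Again $\mathbb E T^K_{CN}=\sum_H p(H)$, and (1) holds with ratio $1/(K+1)$ in place of $1/2$. In particular, any two intersecting cells are nested.

Let $A$ be any algorithm with up to $K$ interventions per cycle. A *state* $s$ is a history of answers after which $A$ performs another cycle. Let $Q_s$ be the set of nodes chosen in that cycle and $S_s$ the set of roots that lead to $s$. Then $\mathbb E T_A=\sum_s p(S_s)$, where $T_A$ now counts cycles. Put

$$\mathcal F_s=\{\text{cells } H:\ H\subseteq S_s,\ H\cap Q_s\ne\emptyset\}.$$

As in (2), the runs of $A$ on the roots in a cell $H$ agree until some cycle intervenes in $H$, and such a cycle must occur. Thus every cell belongs to some $\mathcal F_s$.

The inclusion-maximal members of $\mathcal F_s$ are disjoint subsets of $S_s$, so their masses sum to at most $p(S_s)$. Every other member lies strictly inside one of them and so has mass at most $p(S_s)/(K+1)$. The non-maximal members containing a given $v\in Q_s$ therefore have total mass at most

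$$p(S_s)\sum_{j\ge1}(K+1)^{-j}=\frac{p(S_s)}{K}.$$

Every member contains one of the at most $K$ nodes of $Q_s$, so $\sum_{H\in\mathcal F_s}p(H)\le2p(S_s)$. Summing over $s$ gives $\mathbb E T^K_{CN}\le2\,\mathbb E T_A$.

**Worst case** For uniform $p$, the last cell of a run with $T\ge1$ cycles gives $2\le n/(K+1)^{T-1}$. Hence $T-1<\log_{K+1}n$, and $T\le\lceil\log_{K+1}n\rceil$. $\square$

## C Proof of Theorem 3: Confirming the root

Whenever the central node algorithm makes the extra final intervention, count the remaining singleton as a cell too. Unless $n=1$, this singleton is a component left by removing the previous central node. So (1) still holds, as does $\mathbb E T_{CN}=\sum_H p(H)$. Since $A$ must intervene on the root, $v\in S_v$ for every $v$, and (2) holds for the new cells as well.

Fix $v$, and let $a_1>\dots>a_m$ be the masses of the cells with $v\in H\subseteq S_v$. By (1), $a_{i+1}\le a_i-a_{i+1}$. For $m\ge1$, telescoping gives

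$$\sum_{i=1}^m a_i\le 2a_1-a_m\le 2p(S_v)-p(v).$$

For $m=0$ the sum is also at most $2p(S_v)-p(v)$, because $v\in S_v$. Summing over $v$ as in Appendix A gives $\mathbb E T_{CN}\le2\,\mathbb E T_A-1$. $\square$
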